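\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.77]{geometry}
\numberwithin{equation}{section}
\newtheorem{The}{Theorem}[section]
\newtheorem*{TheA}{Theorem A}
\newtheorem*{TheB}{Theorem B}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Kor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Bem}[The]{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Ls}{\mathcal L^{\ast}_{n,l,p}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exact block length conditions and almost sure limit points for the
bootstrapped empirical process of long-range dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For subordinated Gaussian data with long memory, Tewes showed that the block
bootstrap empirical process converges in probability to a semi-degenerate
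Gaussian limit if the block length $l$ is $O(n^{1-\epsilon})$. We determine all
sequences $l\to\infty$ for which this convergence holds, both in probability and
almost surely. The first mode holds exactly when $l=o(n)$. The second is decided
by a series test. If the Gaussian covariances decay like $k^{-D}$, its boundary
is $n(\log\log n)^{-1/D}$, whatever the Hermite rank. On the boundary we identify
all almost sure limit points of the bootstrap distribution.

\medskip\noindent\textbf{Keywords:} long-range dependence, block bootstrap,
empirical process, almost sure convergence, law of the iterated logarithm.
\end{abstract}

\section{Introduction}

A bootstrap distribution depends on the sample, so it may approach its limit in
probability or along almost every sample path. For independent data, Bickel and
Freedman \cite{BiFr} obtained the almost sure version. The same is known for the
moving block bootstrap of K\"unsch \cite{Ku} applied to the empirical process of
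weakly dependent data, see B\"uhlmann \cite{Bu} and Naik-Nimbalkar and Rajarshi
\cite{NaRa}.

Under long-range dependence, Lahiri \cite{Lah} treated the mean and Tewes
\cite{Te} the empirical process of subordinated Gaussian sequences. Both obtain
convergence in probability for block lengths $l=O(n^{1-\epsilon})$. Further
results on the bootstrapped mean are due to Kim and Nordman \cite{KiNo} and Tewes,
Nordman and Politis \cite{TeNoPo}. Block lengths $l=o(n)$ are allowed by Zhang,
Lahiri and Nordman \cite{ZhLaNo} for the mean squared error of the bootstrap
variance, and by Bai and Taqqu \cite{BaTa17} for subsampling, in probability and
under assumptions on the spectral density. The closest almost sure result we know
of is that of Berkes, Horv\'ath, Kokoszka and Shao \cite{BHKS} on the Bartlett
estimator, a close relative of the bootstrap variance. For covariances decaying
like $k^{-\alpha}$, $0<\alpha<1$, and under a cumulant condition, they prove
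strong consistency for regularly growing bandwidths of order
$O(n(\log n)^{-7/(2\alpha)})$.

We keep the model of \cite{Te} and replace its block length assumption by
necessary and sufficient conditions. The main result concerns the almost sure
behavior. To an arbitrary sequence of block lengths we attach a number
$\lambda\in[0,\infty]$. The bootstrap converges almost surely if and only if
$\lambda=0$. If $0<\lambda<\infty$, its limit points are the multiples
$\sigma\in[1,\sigma_\lambda]$ of the usual limit process, and $\sigma_\lambda$ is
given by a variational formula. We also obtain convergence uniformly in the block
length and the number of blocks, so both may be chosen from the data.

The description of the limit points is a law of Strassen type. For partial sums of
long memory sequences such laws go back to Taqqu \cite{Ta} and Mori and Oodaira
\cite{MoOo}; see Moldavskaya \cite{Mo} for weighted sums. Here the object is the
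empirical distribution of all block sums, which involves the two time scales $l$
and $n$. The idea of a bootstrap reduction principle is taken from \cite{Te},
which builds on Dehling and Taqqu \cite{DeTa}. The use of the Mallows metric comes
from \cite{BiFr}, and that of Gaussian isoperimetry follows the treatment of large
deviations for Wiener chaos by Borell and Ledoux \cite{Le}.

\section{Main results}

Let $(X_j)_{j\ge1}$ be a stationary sequence of jointly Gaussian standard normal
variables with covariances $\rho(k)=k^{-D}L(k)$, $k\ge1$, where $L$ is slowly
varying and eventually positive. We observe $Y_j=G(X_j)$ for a measurable function
$G$, and $F$ is the distribution function of $Y_1$. With the Hermite polynomials
$H_q$ put
\[
J_q(x)=E[1_{\{Y_1\le x\}}H_q(X_1)],\qquad m=\min\{q\ge1: J_q\not\equiv0\},\qquad
d_n^2=\Var\sum_{j=1}^nH_m(X_j).
\]
Throughout the paper we assume $0<D<1/m$. The space $D[-\infty,\infty]$ carries
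the supremum norm $\|\cdot\|_\infty$.

\begin{TheA}[Dehling, Taqqu \cite{DeTa}]
The process $d_n^{-1}\sum_{j\le n}(1_{\{Y_j\le x\}}-F(x))$ converges in
distribution to $J_m(x)Z_m(1)/m!$, where $Z_m$ is the standard Hermite process of
order $m$.
\end{TheA}

For $1\le l\le n$ let $N=n-l+1$ and $B_i=\{i,\dots,i+l-1\}$. Draw $I_1,\dots,I_p$
uniformly from $\{1,\dots,N\}$, independently of each other and of the data.
Joining the blocks with index sets $B_{I_1},\dots,B_{I_p}$ gives
$X^\ast_1,\dots,X^\ast_{pl}$ and $Y_j^\ast=G(X_j^\ast)$. We write $E^\ast$ for
expectation over the $I_k$. The bootstrapped empirical process is
\[
W^\ast_{n,l,p}(x)=\frac1{p^{1/2}d_l}\sum_{j=1}^{pl}
\big(1_{\{Y_j^\ast\le x\}}-E^\ast1_{\{Y_j^\ast\le x\}}\big),
\]
and $\Ls$ is its law given the data. Let $Q_\sigma$ be the law of
$\sigma J_m(\cdot)Z/m!$ with $Z$ standard normal.

\begin{TheB}[Tewes \cite{Te}]
If $l,p\to\infty$ and $l=O(n^{1-\epsilon})$ for some $\epsilon\in(0,1)$, then
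$\Ls\to Q_1$ weakly, in probability.
\end{TheB}

Our proofs do not use Theorem B. We work with the Mallows (Wasserstein) distance
$\W(\mu,\mu')=\inf(E\|V-V'\|^2)^{1/2}$, the infimum being over all couplings of
$\mu$ and $\mu'$. It is used on $\mathbb R^k$ and on $D[-\infty,\infty]$, where
all our laws have separable support. Convergence in $\W$ implies weak convergence
and convergence of second moments.

Block lengths enter through the ratio
\[
\theta(n,l)=\frac{\psi(n)}{\psi(l)},\qquad\text{where }
\psi(t)=\sup\{|\rho(k)|:k\ge|t|\}.
\]
Here $\psi(k)\sim\rho(k)$. For a sequence $l(n)$ define, with
$\inf\emptyset=\infty$,
\begin{equation}\label{lambda}
\vartheta_k=\max_{2^k\le n<2^{k+1}}\theta(n,l(n)),\qquad
\lambda=\inf\Big\{s>0:\sum_k\exp\Big(-\frac s{2\vartheta_k}\Big)<\infty\Big\}.
\end{equation}
To describe the limit points, write $(f,g)=\int_0^1fg$ and
$Rw(s)=\int_0^1|s-t|^{-D}w(t)\,dt$. Let $\K$ be the closure in $L^{2m}[0,1]$ of
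\[
\{Rw:\ w\text{ a step function on }[0,1],\ (w,Rw)\le1\}.
\]
This set is compact by Lemma \ref{compact}. With $c_q^2=2\,q!/((1-qD)(2-qD))$,
$c_q>0$, put
\begin{equation}\label{sigma}
\sigma(g)^2=1+\frac1{c_m^2}\bigg[\sum_{r=1}^m\binom mr^2c_{m-r}^2\int_0^1g^{2r}
-\Big(\int_0^1g^m\Big)^2\bigg],\qquad
\sigma_\lambda=\max_{g\in\sqrt\lambda\,\K}\sigma(g).
\end{equation}
Since $c_0=1$, the bracket is at least the variance of $g^m$ on $[0,1]$. Taking
for $g$ multiples of the positive nonconstant function $R1$, we see that
$\sigma_\lambda>1$ for $\lambda>0$ and that $\sigma_\lambda\to\sigma_\infty:=\infty$
as $\lambda\to\infty$.

\begin{The}\label{main}
Let $l=l(n)\le n$ and $p=p(n)$ be arbitrary deterministic sequences tending to
infinity. The following statements hold both for weak convergence and for
convergence in $\W$.
\begin{enumerate}
\item[(i)] $\Ls\to Q_1$ in probability if and only if $l=o(n)$.
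\item[(ii)] $\Ls\to Q_1$ almost surely if and only if $\lambda=0$, that is,
\[
\sum_k\exp(-\epsilon/\vartheta_k)<\infty\quad\text{for every }\epsilon>0 .
\]
\item[(iii)] If $\lambda<\infty$, then almost surely the sequence $(\Ls)_n$ is
relatively compact and its set of limit points is exactly
\[
\{Q_\sigma:1\le\sigma\le\sigma_\lambda\}.
\]
If $\lambda=\infty$ and $l=o(n)$, then almost surely every $Q_\sigma$ with
$\sigma\ge1$ is a limit point.
\end{enumerate}
\end{The}

\begin{Bem}
If $\theta(n,l)\log\log n\to c\in[0,\infty]$, then $\vartheta_k\log k\to c$ and
$\lambda=2c$. Suppose for example that $L$ has a finite positive limit, as for
fractional Gaussian noise, so that $\theta(n,l)\sim(l/n)^D$. Then the bootstrap
converges almost surely whenever
\[
l=o\big(n(\log\log n)^{-1/D}\big).
\]
For $l\sim a\,n(\log\log n)^{-1/D}$ with $a>0$ we get $\lambda=2a^D$. The bootstrap
then converges in probability and diverges with probability one. If $m=1$, formula
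(\ref{sigma}) becomes $\sigma_\lambda^2=1+\lambda\kappa_D(1-D)(2-D)/2$, where
$\kappa_D$ is the maximum of $(f,Rf)$ subject to $\int f=0$ and $\int f^2=1$.
\end{Bem}

The next theorem covers block lengths and block numbers that depend on the data in
any way, as long as they stay in the stated ranges.

\begin{The}\label{uniform}
Let $a_n\to\infty$. Then
\begin{align*}
\sup\{\W(\Ls,Q_1):\ l,p\ge a_n,\ l\le n/a_n\}&\to0\quad\text{in probability},\\
\sup\{\W(\Ls,Q_1):\ l,p\ge a_n,\ \theta(n,l)\log\log n\le1/a_n\}&\to0
\quad\text{almost surely}.
\end{align*}
\end{The}

For $m\ge2$ the law $Q_1$ differs from the limit in Theorem A. Tewes \cite{Te}
observed that the bootstrap nevertheless estimates $|J_m|$. With infinitely many
bootstrap replications his estimator is
$\hat J_n(x)=m!\,(E^\ast W^\ast_{n,l,p}(x)^2)^{1/2}$. Since
$\|\hat J_n-\sigma|J_m|\|_\infty\le m!\,\W(\Ls,Q_\sigma)$, Theorem \ref{main} gives
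its exact almost sure error.

\begin{Kor}
If $l,p\to\infty$ and $l=o(n)$, then almost surely
\[
\limsup_{n\to\infty}\big\|\hat J_n-|J_m|\big\|_\infty=(\sigma_\lambda-1)\|J_m\|_\infty .
\]
In particular, $\hat J_n$ is strongly consistent if and only if $\lambda=0$.
\end{Kor}

The proofs have two parts. One is a reduction principle for
\[
S^\ast_{n,l,p}(x)=W^\ast_{n,l,p}(x)-\frac{J_m(x)}{m!\,p^{1/2}d_l}
\sum_{j=1}^{pl}\big(H_m(X_j^\ast)-E^\ast H_m(X_j^\ast)\big).
\]
It strengthens Lemma 2.4 of \cite{Te} to an almost sure bound which does not
involve $n$ or $p$.

\begin{Lem}[Strong bootstrap reduction principle]\label{reduction}
There are $\kappa>0$ and a finite random variable $K$ such that almost surely
\[
E^\ast\|S^\ast_{n,l,p}\|_\infty^2\le Kl^{-\kappa}
\qquad\text{for all }1\le l\le n\text{ and }p\ge1 .
\]
\end{Lem}

The other part is a study of the empirical distribution of the block sums of
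$H_m(X_j)$, carried out in the next section. The idea is as follows. Averages of
the $X_j$ over stretches of length comparable to $n$ are occasionally of order
$(\psi(n)\log\log n)^{1/2}$. Within one block such an excursion acts as a constant
shift. It becomes visible once it is comparable to $\psi(l)^{1/2}$, the size of a
block average.

\section{Preliminary results}

In this section $N$ and $l$ are free parameters. Constants $C$ may change from
line to line and never depend on $N$ or $l$. Fix $0<D_-<D<D_+<1/m$. The function
$\psi$ is positive, even, nonincreasing on $[0,\infty)$ and regularly varying with
index $-D$. Potter's bounds, Karamata's theorem and the uniform convergence
theorem \cite[Section 1.5]{BGT} give
\begin{gather}
C^{-1}(t/s)^{D_-}\le\psi(s)/\psi(t)\le C(t/s)^{D_+}\qquad(1\le s\le t),\label{potter}\\
\sum_{k\in B}\psi(j-k)^a\le C_a|B|\,\psi(|B|)^a
\qquad(j\in\mathbb Z,\ B\subset\mathbb Z\text{ finite},\ 0\le a<1/D),\label{karamata}\\
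\rho(k)/\psi(N)=(k/N)^{-D}+o(1)\quad\text{uniformly for }\delta N\le k\le2N
\qquad(\delta>0,\ N\to\infty).\label{uct}
\end{gather}
In particular $\theta(N,l)\to0$ if and only if $l/N\to0$. Put
\[
b_l=l\psi(l)^{m/2},\qquad T_{i,l}=\sum_{j\in B_i}H_m(X_j),\qquad
U^{(q)}_{i,l}=\frac1{l\psi(l)^{q/2}}\sum_{j\in B_i}H_q(X_j)\quad(0\le q\le m).
\]
Then $E(U^{(q)}_{1,l})^2\to c_q^2$, so $d_l\sim c_mb_l$. All $d_l$ are positive,
because a stationary sequence with positive variance and covariances tending to
zero has nonsingular covariance matrices. By (\ref{potter}),
\begin{equation}\label{bl}
b_u/b_l\le C(u/l)^\tau\quad(1\le u\le l),\qquad\text{where }\tau=1-mD_+/2>1/2 .
\end{equation}
We use freely that all $L^a$ norms, $1\le a<\infty$, are equivalent on Gaussian
polynomials of bounded degree \cite[Theorem 5.10]{Ja}.

Let $\mathcal H$ be the closed linear span of the $X_j$ in $L^2$, with inner
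product $\langle\cdot,\cdot\rangle$. We write $e_j$ for $X_j/\psi(N)^{1/2}$,
regarded as a fixed vector of $\mathcal H$. For a step function $w$ let
$h_N(w)=N^{-1}\sum_{j\le N}w(j/N)e_j$. Using (\ref{uct}) away from the diagonal and
(\ref{karamata}) near it, we get
\begin{equation}\label{form}
\langle h_N(w),h_N(w')\rangle\to(w,Rw').
\end{equation}

The first lemma is a special case of Theorem 3.3 in \cite{BaTa13}.

\begin{Lem}[Bai, Taqqu]\label{joint}
As $l\to\infty$, the vector $U_{1,l}=(U^{(1)}_{1,l},\dots,U^{(m)}_{1,l})$ converges
in distribution to $(\zeta_1,\dots,\zeta_m)$. The $\zeta_q$ are centered and
uncorrelated, and $\zeta_q$ is distributed as $c_qZ_q(1)$, with variance $c_q^2$.
\end{Lem}

Let $\nu$ be the law of this limit and put $\zeta_0=1$. For $g\in L^{2m}[0,1]$ let
$\mu_g$ be the law of
\[
\sum_{r=0}^m\binom mr g(\upsilon)^r\zeta_{m-r},
\]
where $\upsilon$ is uniform on $[0,1]$ and independent of the $\zeta_q$. Its
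variance is $c_m^2\sigma(g)^2$. By H\"older's inequality, $g\mapsto\mu_g$ is
Lipschitz with respect to $\W$ on bounded subsets of $L^{2m}$. Put
\[
\M_s=\{\mu_g:g\in\sqrt s\,\K\},\qquad
\hat\mu_{N,l}=\frac1N\sum_{i=1}^N\delta_{T_{i,l}/b_l}.
\]
Let $P_M$ be the operator that averages a function over each of the intervals
$((u-1)/M,u/M]$, $1\le u\le M$.

\begin{Lem}\label{compact}
The set $\K$ is convex and compact, and $\sup_{g\in\K}\|g-P_Mg\|_{2m}\to0$.
Consequently $\M_s$ is $\W$-compact and depends continuously on $s\ge0$ in the
Hausdorff distance.
\end{Lem}

\begin{proof}
Let $r'$ be the conjugate exponent of $r=2m$. By Young's inequality, a kernel
$k(s-t)$ defines an operator $L^{r'}[0,1]\to L^r[0,1]$ of norm at most
$\|k\|_{L^m[-1,1]}$. As $mD<1$, the function $|t|^{-D}$ is an $L^m$ limit of
polynomials. So $R$ is a norm limit of operators of finite rank, and hence
$\|(I-P_M)R\|\to0$. The form $(w,Rw')$ is nonnegative definite by (\ref{form}),
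which gives convexity. If $(w,Rw)\le1$ and $\|f\|_{r'}\le1$, the Cauchy--Schwarz
inequality for this form yields
\[
(Rw,f)^2\le\|R\|,\qquad((I-P_M)Rw,f)^2\le2\|(I-P_M)R\| .
\]
Thus $\K$ is bounded and is uniformly approximated by the finite-dimensional sets
$P_M\K$.
\end{proof}

The following estimate controls the effect of all shifts of the Gaussian sequence
at once. It is essential that it contains no logarithmic factor.

\begin{Lem}\label{operator}
Let $q\ge0$, $r\ge1$, $q+r\le m$ and $l/N\le\delta\le1$. Let $v_{ij}$, for
$i\le N$ and $j\in B_i$, be fixed vectors of a Hilbert space with
\[
|\langle v_{ij},v_{i'k}\rangle|\le\delta_{ii'}\Big(\frac{\psi(j-k)}{\psi(N)}\Big)^r,
\qquad\delta_{ii'}=\begin{cases}1,&|i-i'|\le2\delta N,\\ \delta,&|i-i'|>2\delta N.\end{cases}
\]
Put $A_i=l^{-1}\psi(l)^{-q/2}\sum_{j\in B_i}H_q(X_j)v_{ij}$. Then, with constants
$C,\gamma_0>0$ depending only on $\rho$ and $m$,
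\[
E\sup_{\|f\|\le1}\frac1N\sum_{i=1}^N\langle f,A_i\rangle^2\le C\delta^{\gamma_0}.
\]
\end{Lem}

\begin{proof}
The supremum equals $\Lambda/N$, where $\Lambda$ is the largest eigenvalue of the
random matrix $\Gamma_{ii'}=\langle A_i,A_{i'}\rangle$. Choose $a\in(1,2]$ with
$amD_+<1$ and let $a'$ be its conjugate exponent. We first show
\begin{equation}\label{entry}
\|\Gamma_{ii'}\|_{L^{a'}}\le C\delta_{ii'}\big(\psi(i-i')/\psi(N)\big)^r .
\end{equation}
Since $\Gamma_{ii'}$ is a Gaussian polynomial of degree at most $2q$, it suffices
to bound its $L^1$ or $L^2$ norm. By (\ref{karamata}),
\[
E\Gamma_{ii}\le\frac{q!}{l^2\psi(l)^q\psi(N)^r}\sum_{j,k\in B_i}\psi(j-k)^{q+r}
\le C\big(\psi(l)/\psi(N)\big)^r .
\]
Together with $2|\Gamma_{ii'}|\le\Gamma_{ii}+\Gamma_{i'i'}$ this proves
(\ref{entry}) for $|i-i'|\le2l$, where $\delta_{ii'}=1$.

If $|i-i'|>2l$, then $|j-k|\ge|i-i'|/2$ for $j\in B_i$, $k\in B_{i'}$. So all
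coefficients $\langle v_{ij},v_{i'k}\rangle$ are bounded by the right-hand side of
(\ref{entry}). In a $q$-regular multigraph on four vertices without loops, opposite
edges have equal multiplicities. With $\psi_{uv}=\psi(j_u-j_v)$, the diagram
formula therefore gives
\[
\Big|E\prod_{u=1}^4H_q(X_{j_u})\Big|
\le C\big[(\psi_{12}\psi_{34})^q+(\psi_{13}\psi_{24})^q+(\psi_{14}\psi_{23})^q\big].
\]
By (\ref{karamata}), the sum of this expression over any four blocks is at most
$Cl^4\psi(l)^{2q}$. Expanding $E\Gamma_{ii'}^2$ now gives (\ref{entry}).

For an eigenvector $x$ belonging to $\Lambda$, H\"older's inequality gives
$\Lambda|x_i|\le(\sum_{i'}|\Gamma_{ii'}|^a)^{1/a}\|x\|_{a'}$. This yields the
Hille--Tamarkin bound $\Lambda^{a'}\le\sum_i(\sum_{i'}|\Gamma_{ii'}|^a)^{a'/a}$. By
Minkowski's inequality in $L^{a'/a}$, followed by (\ref{entry}), (\ref{karamata})
and (\ref{potter}),
\[
\frac{E\Lambda}N\le\max_i\Big(\frac1N\sum_{i'}\|\Gamma_{ii'}\|_{L^{a'}}^a\Big)^{1/a}
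\le C\Big(\delta^a+\delta\Big(\frac{\psi(\delta N)}{\psi(N)}\Big)^{ar}\Big)^{1/a}
\le C\delta^{1/a-mD_+}.\qedhere
\]
\end{proof}

\begin{Lem}\label{lln}
If $l\to\infty$ and $l/N\to0$, then
$\W(N^{-1}\sum_{i\le N}\delta_{U_{i,l}},\nu)\to0$ in probability.
\end{Lem}

\begin{proof}
Let $\varphi$ be smooth with compact support in $\mathbb R^m$ and put
$\Phi=N^{-1}\sum_i\varphi(U_{i,l})$. Lemma \ref{joint} gives
$E\Phi\to\int\varphi\,d\nu$. Let $A_i^{q}$ be the vectors of Lemma \ref{operator}
for $r=1$, $v_{ij}=e_j$ and $\delta=1$. The Gaussian Poincar\'e inequality,
$H_q'=qH_{q-1}$ and that lemma give
\[
\Var\Phi\le\psi(N)E\Big\|\sum_j\frac{\partial\Phi}{\partial X_j}e_j\Big\|^2
=\theta(N,l)E\Big\|\sum_{q=1}^m\frac qN\sum_{i=1}^N
\partial_q\varphi(U_{i,l})A_i^{q-1}\Big\|^2\le C_\varphi\theta(N,l)\to0 .
\]
So the empirical measure converges weakly to $\nu$ in probability. As
$E|U_{1,l}|^4$ is bounded, truncation shows that its second moment converges in
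probability too. These two facts give convergence in $\W$.
\end{proof}

For $h\in\mathcal H$ let $\hat\mu^h_{N,l}$ be the measure $\hat\mu_{N,l}$ computed
from the shifted sequence $X_j+\psi(l)^{1/2}\langle h,e_j\rangle$.

\begin{Lem}\label{shift}
Let $l\to\infty$ and $l/N\to0$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] $\sup_{\|h\|^2\le s}\W(\hat\mu^h_{N,l},\M_s)\to0$ for every $s>0$.
\item[(b)] $\sup_{|t-1|\le\epsilon_N}\W(\hat\mu^{t h_N(w)}_{N,l},\mu_{Rw})\to0$ for
every step function $w$ and every sequence $\epsilon_N\to0$.
\end{enumerate}
\end{Lem}

\begin{proof}
Fix $M\ge4$, put $\delta=M^{-1/2}$ and assume $l\le N/M$. Split $\{1,\dots,N\}$
into the cells $\Delta_u=\{i:(u-1)/M<i/N\le u/M\}$, and let $u(i)$ be the index of
the cell containing $i$. Let $\bar e_u$ be the average of the $e_j$ over
$\Delta_u$. Let $\bar h$ be the step function with value
$\bar h_u=\langle h,\bar e_u\rangle$ on $((u-1)/M,u/M]$. We claim that for all
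$s,\epsilon>0$
\begin{equation}\label{approx}
\lim_{M\to\infty}\limsup_{N\to\infty}
P\Big(\sup_{\|h\|^2\le s}\W(\hat\mu^h_{N,l},\mu_{\bar h})>\epsilon\Big)=0 .
\end{equation}

For $1\le r\le m$ put
$v_{ij}=e_j^{\otimes r}-\bar e_{u(i)}^{\otimes r}\in\mathcal H^{\otimes r}$. Then
$\langle v_{ij},v_{i'k}\rangle=x_1^r-x_2^r-x_3^r+x_4^r$, where
\[
x_1=\langle e_j,e_k\rangle,\quad x_2=\langle e_j,\bar e_{u(i')}\rangle,\quad
x_3=\langle\bar e_{u(i)},e_k\rangle,\quad x_4=\langle\bar e_{u(i)},\bar e_{u(i')}\rangle .
\]
Each of these is an average of $\rho(t)/\psi(N)$ over lags $t$ within $2N/M$ of
$i-i'$. Each is bounded in absolute value by $C\psi(j-k)/\psi(N)$, with $C$
independent of $M$. Indeed, if $|j-k|\ge8N/M$, all lags satisfy $|t|\ge|j-k|/2$.
Otherwise (\ref{karamata}) bounds $x_2,x_3,x_4$ by
$C\psi(N/M)/\psi(N)\le C\psi(j-k)/\psi(N)$.

If moreover $|i-i'|>2\delta N$, then $2N/M<\delta|i-i'|$. By (\ref{uct}), for large
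$N$ all four numbers then equal $(|i-i'|/N)^{-D}(1+O(\delta))$, and the leading
terms cancel in $\langle v_{ij},v_{i'k}\rangle$. Hence for large $N$ the $v_{ij}$
satisfy the hypothesis of Lemma \ref{operator}, up to a constant factor independent
of $M$. Let $A_{i,r}$ be the corresponding vectors with $q=m-r$.

Because $H_m(x+y)=\sum_r\binom mry^rH_{m-r}(x)$, the $i$-th atom of
$\hat\mu^h_{N,l}$ is
\[
\sum_{r=0}^m\binom mr\bar h_{u(i)}^{\,r}U^{(m-r)}_{i,l}
+\sum_{r=1}^m\binom mr\langle h^{\otimes r},A_{i,r}\rangle .
\]
Let $\tilde\mu^h$ be the empirical measure of the first sums. By Lemma
\ref{operator}, for large $N$,
\[
E\sup_{\|h\|^2\le s}\W(\hat\mu^h_{N,l},\tilde\mu^h)^2\le C_sM^{-\gamma_0/2}.
\]
For fixed $M$ we have $|\Delta_u|/N\to1/M$, and the $\bar h_u$ are bounded uniformly
in $N$ and $\|h\|^2\le s$. By stationarity and Lemma \ref{lln}, the empirical
measure of $(U_{i,l})_{i\in\Delta_u}$ tends to $\nu$ in $\W$, in probability. Thus
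$\sup_{\|h\|^2\le s}\W(\tilde\mu^h,\mu_{\bar h})\to0$ in probability, and
(\ref{approx}) follows.

Let $w_u=M1_{((u-1)/M,u/M]}$. By (\ref{form}), the Gram matrix $\Sigma_N$ of
$\bar e_1,\dots,\bar e_M$ tends to $\Sigma=((w_u,Rw_{u'}))_{u,u'}$. The vectors
$(\bar h_u)_u$ with $\|h\|\le1$ form the image of the Euclidean unit ball under
$\Sigma_N^{1/2}$. This set converges in the Hausdorff distance to
$\{\Sigma y:y^T\Sigma y\le1\}$. Now $\Sigma y$ lists the values of $P_MRw$ for
$w=\sum y_uw_u$, and $(w,Rw)=y^T\Sigma y$. So the distance from $\bar h$ to
$\sqrt s\,P_M\K$ tends to zero uniformly over $\|h\|^2\le s$. Part (a) follows from
(\ref{approx}) and Lemma \ref{compact}.

For $h=th_N(w)$, (\ref{form}) shows that $\|h\|$ is bounded and that
$\bar h\to P_MRw$ uniformly over $|t-1|\le\epsilon_N$. Since $P_MRw\to Rw$ in
$L^{2m}$, part (b) follows from (\ref{approx}) as well.
\end{proof}

We now turn part (a) into a maximal inequality. Let
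\[
\Omega_k=\Big\{\sum_{j\le2^{k+3}}H_m(X_j)^2\le2^{k+4}m!\Big\}.
\]
The sequence $(X_j)$ is ergodic, so almost surely $\Omega_k$ occurs for all large
$k$.

\begin{Lem}\label{upper}
For $s,\epsilon>0$ there are $l_0$ and $C$ such that for all $k\ge1$ and
$0<\vartheta\le1/l_0$
\[
P\Big(\Omega_k\cap\Big\{\max_{N,l}\W(\hat\mu_{N,l},\M_s)>\epsilon\Big\}\Big)
\le C\exp\Big(-\frac s{2\vartheta}\Big).
\]
The maximum is over all $2^{k-1}\le N\le2^{k+1}$ and $l\ge l_0$ with
$\theta(N,l)\le\vartheta$.
\end{Lem}

\begin{proof}
Let $\eta\le1/2$ be a small power of two, to be chosen at the end.

\emph{Step 1: one pair $(N,l)$.} Let $A$ be the set of values of
$X=(X_j)_{j<N+l}$ for which $\sup_{\|h\|^2\le s}\W(\hat\mu^h_{N,l},\M_s)\le\eta$.
By Lemma \ref{shift}(a) there is $l_1\ge2$ such that $P(X\in A)\ge1/2$ whenever
$l\ge l_1$ and $\theta(N,l)\le1/l_1$. Borell's isoperimetric inequality \cite{Bo}
then states that
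\[
P(X\notin A+tO)\le e^{-t^2/2},\qquad O=\{(E[hX_j])_j:h\in\mathcal H,\ \|h\|\le1\}.
\]
For $t^2=s/\theta(N,l)$, the set $tO$ consists of the shifts
$(\psi(l)^{1/2}\langle h,e_j\rangle)_j$ with $\|h\|^2\le s$. For these $N$ and $l$
we conclude that
\begin{equation}\label{onepair}
P\big(\W(\hat\mu_{N,l},\M_s)>\eta\big)\le\exp\big(-s/(2\theta(N,l))\big).
\end{equation}

\emph{Step 2: a grid.} The grid of integers $\{u2^v:1\le u\le2/\eta,\ v\ge0\}$
contains the powers of two and has at most $4/\eta$ points in any interval
$[x,2x]$. Every positive integer $x$ lies between two grid points, possibly equal,
at distance at most $\eta x$. Let $\mathcal E$ be the event that
$\W(\hat\mu_{N',l'},\M_s)\le\eta$ for all grid points $N',l'$ with
\[
2^{k-1}\le N'\le2^{k+2},\qquad l'\ge l_1,\qquad\theta(N',l')\le\vartheta .
\]
By (\ref{potter}), the number of such pairs with
$2^u\le\vartheta/\theta(N',l')<2^{u+1}$ is bounded uniformly in $u$, $k$ and
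$\vartheta$. For $\vartheta\le1/l_1$, (\ref{onepair}) therefore gives
\[
P(\mathcal E^c)\le C\sum_{u\ge0}e^{-2^us/(2\vartheta)}\le Ce^{-s/(2\vartheta)}.
\]

\emph{Step 3: interpolation.} We work on $\mathcal E\cap\Omega_k$. Constants $C_s$
do not depend on $\eta$. Let $(N,l)$ be as in the lemma, with $l_0\ge2l_1$; note
that $l<N$. Round $N$ up and $l$ down to grid points $N'$ and $l'$. Then
$\theta(N',l')\le\vartheta$, so $\W(\hat\mu_{N',l'},\M_s)\le\eta$. In particular
$\hat\mu_{N',l'}$ and $\hat\mu_{N,l'}$ have second moments at most $C_s$.

Let $\omega(\eta)$ be the supremum of $\|V1_B\|_{L^2}$ over all $V$ with law in
$\M_s$ and all events $B$ with $P(B)\le\eta$. As $\M_s$ is $\W$-compact,
$\omega(\eta)\to0$ when $\eta\to0$. We have
$\hat\mu_{N',l'}=(1-\alpha)\hat\mu_{N,l'}+\alpha\mu'$ with $\alpha\le\eta$ and a
probability measure $\mu'$. Hence
\begin{equation}\label{changeN}
\W(\hat\mu_{N,l'},\hat\mu_{N',l'})^2
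\le2\alpha\int x^2d\hat\mu_{N,l'}+2\alpha\int x^2d\mu'
\le C_s\eta+2(\eta+\omega(\eta))^2 .
\end{equation}

By the binary expansion of $l-l'$, the difference $T_{i,l}-T_{i,l'}$ is a sum of
terms $T_{i+o_v,2^v}$ with distinct $2^v\le\eta l$ and offsets $0\le o_v\le l$ that
do not depend on $i$. Therefore
\[
\Big(\sum_{i\le N}(T_{i,l}-T_{i,l'})^2\Big)^{1/2}
\le\sum_{2^v\le\eta l}\Big(\sum_{i\le2^{k+2}}T_{i,2^v}^2\Big)^{1/2}.
\]
If $2^v\ge l_1$, the pair $(2^{k+2},2^v)$ is covered by $\mathcal E$, and the
summand is at most $C_s2^{k/2}b_{2^v}$. If $2^v<l_1$, it is at most $C2^{k/2}2^v$
on $\Omega_k$. By (\ref{bl}) the total is at most $C_sN^{1/2}(l_1+\eta^{1/2}b_l)$.
Regular variation gives $|b_{l'}/b_l-1|\le C\eta$ for large $l$, so
\begin{equation}\label{changel}
\W(\hat\mu_{N,l},\hat\mu_{N,l'})\le C_s(l_1/b_l+\eta^{1/2}).
\end{equation}
Choose first $\eta$ small and then $l_0$ large. Then (\ref{changeN}) and
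(\ref{changel}) give $\W(\hat\mu_{N,l},\M_s)\le\epsilon$.
\end{proof}

The last lemma provides the matching lower bound.

\begin{Lem}\label{lower}
Let $l=l(n)\to\infty$ with $l=o(n)$, and let $w$ be a step function with
$0<(w,Rw)<\lambda$. Then $\mu_{Rw}$ is almost surely a $\W$-limit point of
$(\hat\mu_{n-l+1,l})_n$.
\end{Lem}

\begin{proof}
Choose $s$ and $\alpha\in(0,1)$ with $(w,Rw)/\alpha^2<s<\lambda$. Let $n_k$ attain
the maximum $\vartheta_k$ in (\ref{lambda}). Put $l_k=l(n_k)$, $N_k=n_k-l_k+1$ and
$h_k=h_{N_k}(w)$. Then $\theta(N_k,l_k)\sim\vartheta_k$ and $\|h_k\|^2\to(w,Rw)$.
For large $k<k'$, (\ref{karamata}) and (\ref{potter}) give
\[
|\langle h_k,h_{k'}\rangle|\le C\big(\psi(N_{k'})/\psi(N_k)\big)^{1/2}
\le C2^{-D_-(k'-k)/2}.
\]
Restrict $k$ to the large members of one residue class with a sufficiently large
modulus. The covariance matrix $\Gamma$ of the standard normal variables
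$h_k/\|h_k\|$ then has absolute row sums at most $\alpha^{-2}$. As $s<\lambda$, we
can choose the class so that $\sum_ke^{-s/(2\vartheta_k)}=\infty$ along it.

The matrix $I-\alpha^2\Gamma$ is nonnegative definite. On an extended probability
space let $(\chi_k')$ be a centered Gaussian sequence with this covariance matrix,
independent of $(X_j)$. Then the variables $\chi_k=\alpha h_k/\|h_k\|+\chi'_k$ are
independent and standard normal. Put
\[
y_k=\frac{\|h_k\|}{\alpha\,\theta(N_k,l_k)^{1/2}},\qquad
\mathcal A_k=\{y_k\le\chi_k\le y_k+1\}.
\]
We have $y_k\to\infty$ and
$P(\mathcal A_k)=e^{-(1+o(1))y_k^2/2}\ge e^{-s/(2\vartheta_k)}$ for large $k$. So
the $\mathcal A_k$ are independent events with $\sum P(\mathcal A_k)=\infty$.

Fix $\epsilon>0$ and let
$\mathcal B_k=\{\W(\hat\mu_{N_k,l_k},\mu_{Rw})\le\epsilon\}$. With $e_j$ formed for
$N=N_k$ we have $E[\chi_kX_j]=\psi(l_k)^{1/2}\langle h_k,e_j\rangle/y_k$. The
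conditional law of $(X_j)$ given $\chi_k=y$ is the unconditional law of
$(X_j+(y-\chi_k)E[\chi_kX_j])_j$. Hence the conditional law of $\hat\mu_{N_k,l_k}$
is the law of $\hat\mu^{th_k}_{N_k,l_k}$ with $t=(y-\chi_k)/y_k$. For
$y\in[y_k,y_k+1]$ we have $|t-1|\le(1+|\chi_k|)/y_k$, which is at most
$y_k^{-1/2}$ with probability tending to one. Lemma \ref{shift}(b) thus gives
$P(\mathcal B_k^c\mid\mathcal A_k)\to0$.

Let $\pi_z=\sum_{k\le z}P(\mathcal A_k)$. As $z\to\infty$, Chebyshev's inequality
gives $\pi_z^{-1}\sum_{k\le z}1_{\mathcal A_k}\to1$ and Markov's inequality gives
$\pi_z^{-1}\sum_{k\le z}1_{\mathcal A_k\cap\mathcal B_k^c}\to0$, both in
probability. Hence almost surely infinitely many $\mathcal B_k$ occur.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Lemma \ref{reduction}]
We identify $F$, $J_m$ and
\[
\xi_{i,l}(x)=\sum_{j\in B_i}\Big(1_{\{Y_j\le x\}}-F(x)-\frac{J_m(x)}{m!}H_m(X_j)\Big)
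\]
with the signed measures they generate, and write $\|\cdot\|_V$ for total
variation. Note that
\[
S^\ast_{n,l,p}=\frac1{p^{1/2}d_l}\sum_{k=1}^p(\xi_{I_k,l}-E^\ast\xi_{I_k,l}).
\]

\emph{Step 1: one block.} This is an $L^2$ version of the argument in \cite{DeTa}.
Choose $a\in(m,m+1]$ with $aD<1$. For a Borel set $A$, the Hermite expansion of the
summands of $\xi_{1,l}(A)$ has only terms of order greater than $m$. So
\begin{equation}\label{setbound}
E\xi_{1,l}(A)^2\le F(A)\sum_{j,k\le l}\psi(j-k)^a\le CF(A)b_l^2\psi(l)^{a-m}.
\end{equation}
Take $\emptyset$, $\mathbb R$, and the open and closed half-lines ending at the
quantiles $F^{-1}(u/l)$, $1\le u<l$. They form a chain $A_0\subset A_1\subset\dots$
of at most $2l$ sets. A half-line $(-\infty,x]$ not in the chain lies between two
consecutive members whose difference $\Delta$ has $F(\Delta)\le1/l$. For
$A\subset\Delta$ we have $|J_m(A)|/m!\le l^{-1/2}$, and $A$ contains at most as many
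observations as $\Delta$. It follows that
$|\xi_{1,l}(A)|\le|\xi_{1,l}(\Delta)|+2+2l^{-1/2}|T_{1,l}|$. Thus
\[
\|\xi_{1,l}\|_\infty\le3\max_u|\xi_{1,l}(A_u)|+2+2l^{-1/2}|T_{1,l}| .
\]
Group the differences $A_{u+1}\setminus A_u$ dyadically. This gives $O(\log 2l)$
partitions of $\mathbb R$, and each $A_u$ is a disjoint union of at most one set
from each partition. Summing (\ref{setbound}) over each partition, we bound the
$L^2$ norm of the maximum by $C\log(2l)b_l\psi(l)^{(a-m)/2}$. Hence
$E\|\xi_{1,l}\|_\infty^2\le Cb_l^2l^{-2\gamma}$ for some $\gamma\in(0,\tau-1/2)$. A
dyadic decomposition in time and (\ref{bl}) now give
\begin{equation}\label{maxl}
\Big(E\max_{l\le2^v}\|\xi_{1,l}\|_\infty^2\Big)^{1/2}
\le C\sum_{u=0}^v2^{(v-u)/2}b_{2^u}2^{-\gamma u}\le Cb_{2^v}2^{-\gamma v}.
\end{equation}
Also $\|\xi_{1,l}\|_V\le\sum_{j\le l}(2+|H_m(X_j)|)$, so
$E\max_{l\le2^v}\|\xi_{1,l}\|_V^2\le C4^v$.

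\emph{Step 2: all sample sizes.} For a stationary sequence $f_i\ge0$, the maximal
ergodic inequality reads $P(\sup_NN^{-1}\sum_{i\le N}f_i>t)\le Ef_1/t$. We apply it
to $\max_{l\le2^v}\|\xi_{i,l}\|_\infty^2$ with $t=b_{2^v}^22^{-\gamma v}$, and to
$\max_{l\le2^v}\|\xi_{i,l}\|_V^2$ with $t=8^v$. By Step 1 both probabilities are
summable in $v$, and for each $v$ both suprema are almost surely finite. By the
Borel--Cantelli lemma there is a finite random variable $K'$ such that almost
surely, for all $N,l\ge1$,
\begin{equation}\label{ergodic}
\frac1N\sum_{i\le N}\|\xi_{i,l}\|_\infty^2\le K'b_l^2l^{-\gamma},\qquad
\frac1N\sum_{i\le N}\|\xi_{i,l}\|_V^2\le K'l^3 .
\end{equation}

\emph{Step 3: all numbers of blocks.} Let $f_1,\dots,f_p$ be distribution functions
of finite signed measures. Put $u^2=\sum\|f_k\|_\infty^2$ and
$v^2=\sum\|f_k\|_V^2\ge u^2$. The measure $\Pi=\sum\|f_k\|_V|df_k|$ has mass $v^2$,
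and $\sum(f_k(y)-f_k(x))^2\le\Pi((x,y])$ for $x<y$. Sorting the points $x$ by the
value of $\lfloor\Pi((-\infty,x])/t^2\rfloor$, we cover
$\{(f_k(x))_{k\le p}:-\infty\le x\le\infty\}$ by at most $1+v^2/t^2$ sets of
Euclidean diameter at most $t$. For independent random signs $\varepsilon_k$ and
$0<\beta<1$, Dudley's entropy bound \cite[Corollary 2.2.5]{VW} gives
\[
\Big(E\Big\|\sum_k\varepsilon_kf_k\Big\|_\infty^2\Big)^{1/2}
\le C\int_0^u\sqrt{\log(2+v^2/t^2)}\,dt\le C_\beta u^{1-\beta}v^\beta .
\]
We symmetrize $S^\ast_{n,l,p}$, apply this bound with $f_k=\xi_{I_k,l}$, and use
H\"older's inequality for $E^\ast$. By (\ref{ergodic}), and since $b_l^2l^{-\gamma}$
is bounded away from zero,
\[
E^\ast\|S^\ast_{n,l,p}\|_\infty^2\le\frac C{d_l^2}
\Big(\frac1N\sum_{i\le N}\|\xi_{i,l}\|_\infty^2\Big)^{1-\beta}
\Big(\frac1N\sum_{i\le N}\|\xi_{i,l}\|_V^2\Big)^\beta\le CK'l^{-\gamma+3\beta}.
\]
The choice $\beta=\gamma/6$ proves the lemma with $\kappa=\gamma/2$.
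\end{proof}

It remains to pass from $\hat\mu_{N,l}$ to the bootstrap law. From now on
$N=n-l+1$. For a law $\mu$ on $\mathbb R$ with finite variance, let $\Psi_p\mu$ be
the law of
\[
\frac{J_m(\cdot)}{m!\,c_m\,p^{1/2}}\sum_{k=1}^p(V_k-EV_k),
\]
where the $V_k$ are independent with law $\mu$. Coupling the summands separately,
as in \cite{BiFr}, gives $\W(\Psi_p\mu,\Psi_p\mu')\le C\W(\mu,\mu')$ with $C$
independent of $p$. By the central limit theorem and equality of the variances,
$\W(\Psi_p\mu_g,Q_{\sigma(g)})\to0$ as $p\to\infty$. The Lipschitz bound makes this
uniform on the compact set $\M_s$.

The conditional law of $W^\ast_{n,l,p}-S^\ast_{n,l,p}$ is $\Psi_p\hat\mu_{N,l}$,
rescaled by the factor $c_mb_l/d_l\to1$. By Lemma \ref{reduction}, almost surely,
for all $n,l,p$ and $g\in\sqrt s\,\K$,
\begin{equation}\label{transfer}
\W(\Ls,Q_{\sigma(g)})\le C\W(\hat\mu_{N,l},\mu_g)+(Kl^{-\kappa})^{1/2}+\epsilon_s(l,p).
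\end{equation}
Here $\epsilon_s(l,p)$ is deterministic and tends to zero as $\min(l,p)\to\infty$.

\begin{proof}[Proof of Theorem \ref{uniform}]
We may assume that $a_n$ is nondecreasing. In both ranges $l/n\to0$ uniformly. So
for large $k$ and $2^k\le n<2^{k+1}$ we have $2^{k-1}\le N\le2^{k+1}$ and
$\theta(N,l)\le2\theta(n,l)$. Fix $s,\epsilon>0$.

For the first statement, apply Lemma \ref{upper} with
$\vartheta=2\max_{l\le n/a_n}\theta(n,l)\to0$. For the second, apply it with
$\vartheta=2/(a_{2^k}\log\log2^k)$, which makes its bound summable in $k$. Hence
the maximum of $\W(\hat\mu_{N,l},\M_s)$ over the admissible $l$ tends to zero, in
probability and almost surely respectively. By (\ref{transfer}) the suprema in the
theorem are at most $\W(Q_{\sigma_s},Q_1)+o(1)$ in the same sense. Finally,
$\sigma_s\to1$ as $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Sufficiency follows from Theorem \ref{uniform}. For necessity, suppose that
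$l\ge cn$ along a subsequence, with $c>0$. Write
\[
\bar T=\frac1N\sum_{i\le N}T_{i,l}=\sum_{j\le n}\pi_jH_m(X_j),\qquad
0\le\pi_j\le1,\quad\sum_j\pi_j=l .
\]
Choose $k_0$ such that $\rho(k)\ge\psi(k)/2$ for $k\ge k_0$. Since
$d_l^2/l\to\infty$, there is $c'>0$ such that for large $n$ in the subsequence
\[
E\bar T^2=m!\sum_{j,k}\pi_j\pi_k\rho(j-k)^m
\ge m!\big(2^{-m}\psi(n)^ml^2-4k_0l\big)\ge c'd_l^2 .
\]
Fix $x$ with $J_m(x)\ne0$ and let
$V_n=m!\,(W^\ast_{n,l,p}(x)-S^\ast_{n,l,p}(x))/J_m(x)$. Its unconditional second
moment is $1-E\bar T^2/d_l^2\le1-c'$. If $\Ls\to Q_1$ weakly in probability, then by
Lemma \ref{reduction} the unconditional law of $V_n$ tends to the standard normal
law. This contradicts Fatou's lemma.

(iii) Let $\lambda<\infty$. Then $\vartheta_k\to0$, and so $l=o(n)$. Take
$s>s'>\lambda$. For large $k$ and $2^k\le n<2^{k+1}$ we have
$\theta(N,l)\le(s/s')\vartheta_k$. With $\vartheta=(s/s')\vartheta_k$, the bound in
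Lemma \ref{upper} is $Ce^{-s'/(2\vartheta_k)}$, which is summable. Thus
$\W(\hat\mu_{N,l},\M_s)\to0$ almost surely. Letting $s\downarrow\lambda$ and using
Lemma \ref{compact}, we get $\W(\hat\mu_{N,l},\M_\lambda)\to0$ almost surely. So
the sequence is relatively compact, and its limit points lie in $\M_\lambda$.

If $\lambda=0$, this set is the single point $\mu_0$. If $\lambda>0$, countably
many of the laws $\mu_{Rw}$ with $0<(w,Rw)<\lambda$ are dense in $\M_\lambda$. Each
of them is almost surely a limit point by Lemma \ref{lower}, and the set of limit
points is closed. In both cases
\begin{equation}\label{cluster}
\text{the set of limit points of $(\hat\mu_{N,l})_n$ is almost surely $\M_\lambda$.}
\end{equation}
By (\ref{transfer}), the sequence $(\Ls)_n$ is almost surely relatively compact in
$\W$, with limit points $Q_{\sigma(g)}$, $g\in\sqrt\lambda\,\K$. Because of this
relative compactness, its weak limit points are the same. The set
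$\sqrt\lambda\,\K$ is compact and convex, and $\sigma$ is continuous with
$\sigma\ge\sigma(0)=1$. So the range of $\sigma$ on this set is
$[1,\sigma_\lambda]$.

If $\lambda=\infty$ and $l=o(n)$, Lemma \ref{lower} shows in the same way that
almost surely every element of every $\M_s$ is a limit point of $(\hat\mu_{N,l})_n$.
The claim follows from (\ref{transfer}) and $\sigma_s\to\infty$.

(ii) If $\lambda=0$, part (iii) gives almost sure convergence, since $\sigma_0=1$.
Conversely, almost sure weak convergence to $Q_1$ forces $l=o(n)$ by (i). If
$\lambda$ were positive, (iii) would give a limit point $Q_\sigma$ with $\sigma>1$.
This law differs from $Q_1$, because $J_m\not\equiv0$.
\end{proof}

\begin{Bem}
Statement (\ref{cluster}) does not involve $p$. If $p$ is held fixed and
$\lambda<\infty$, the same argument shows that the limit points of $\Ls$ are almost
surely the laws $\Psi_p\mu$, $\mu\in\M_\lambda$. The case $p=1$ is the sampling
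window method, and $\Psi_1\mu_0$ is the limit law in Theorem A. For $\lambda=0$
this method is therefore strongly consistent for the empirical process, for every
Hermite rank.
\end{Bem}

\begin{thebibliography}{99}\small

\bibitem{BaTa13} S. Bai and M. S. Taqqu. Multivariate limit theorems in the context
of long-range dependence. \emph{J. Time Series Anal.}, 34:717--743, 2013. Numbering
as in arXiv:1211.0576.

\bibitem{BaTa17} S. Bai and M. S. Taqqu. On the validity of resampling methods under
long memory. \emph{Ann. Statist.}, 45:2365--2399, 2017.

\bibitem{BHKS} I. Berkes, L. Horv\'ath, P. Kokoszka and Q.-M. Shao. Almost sure
convergence of the Bartlett estimator. \emph{Period. Math. Hungar.}, 51:11--25, 2005.

\bibitem{BiFr} P. J. Bickel and D. A. Freedman. Some asymptotic theory for the
bootstrap. \emph{Ann. Statist.}, 9:1196--1217, 1981.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular
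Variation}. Cambridge University Press, 1987.

\bibitem{Bo} C. Borell. The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{Bu} P. B\"uhlmann. Blockwise bootstrapped empirical process for stationary
sequences. \emph{Ann. Statist.}, 22:995--1012, 1994.

\bibitem{DeTa} H. Dehling and M. S. Taqqu. The empirical process of some long-range
dependent sequences with an application to U-statistics. \emph{Ann. Statist.},
17:1767--1783, 1989.

\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press,
1997.

\bibitem{KiNo} Y. M. Kim and D. J. Nordman. Properties of a block bootstrap under
long-range dependence. \emph{Sankhy\=a A}, 73:79--109, 2011.

\bibitem{Ku} H. R. K\"unsch. The jackknife and the bootstrap for general stationary
observations. \emph{Ann. Statist.}, 17:1217--1241, 1989.

\bibitem{Lah} S. N. Lahiri. On the moving block bootstrap under long range
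dependence. \emph{Statist. Probab. Lett.}, 18:405--413, 1993.

\bibitem{Le} M. Ledoux. A note on large deviations for Wiener chaos. In
\emph{S\'eminaire de Probabilit\'es XXIV}, Lecture Notes in Math. 1426, 1--14.
Springer, 1990.

\bibitem{Mo} E. Moldavskaya. Law of the iterated logarithm for weighted sums of
functionals of long-memory Gaussian sequences. arXiv:2606.21006, 2026.

\bibitem{MoOo} T. Mori and H. Oodaira. The functional iterated logarithm law for
stochastic processes represented by multiple Wiener integrals. \emph{Probab. Theory
Related Fields}, 76:299--310, 1987.

\bibitem{NaRa} U. V. Naik-Nimbalkar and M. B. Rajarshi. Validity of blockwise
bootstrap for empirical processes with stationary observations. \emph{Ann.
Statist.}, 22:980--994, 1994.

\bibitem{Ta} M. S. Taqqu. Law of the iterated logarithm for sums of non-linear
functions of Gaussian variables that exhibit a long range dependence. \emph{Z.
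Wahrsch. Verw. Gebiete}, 40:203--238, 1977.

\bibitem{Te} J. Tewes. Block bootstrap for the empirical process of long-range
dependent data. arXiv:1601.01122, 2016.

\bibitem{TeNoPo} J. Tewes, D. J. Nordman and D. N. Politis. Convolved subsampling
estimation with applications to block bootstrap. arXiv:1706.07237, 2017.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.

\bibitem{ZhLaNo} Q. Zhang, S. N. Lahiri and D. J. Nordman. On optimal block
resampling for Gaussian-subordinated long-range dependent processes.
arXiv:2208.01713, 2022.

\end{thebibliography}

\end{document}
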